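# A Fifth-Power Law for the Worst-Case Long-Run Instability of Decentralized Minibatch SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

For non-negative, $\beta$-smooth, nonconvex losses, the known stability bound of Decentralized Minibatch Stochastic Gradient Descent (DM-SGD) grows exponentially in time. With constant step size $\eta$, its exponent is at least of order $\alpha=\eta\beta$. We determine how far this exponent can be lowered. Consider $m$ workers with $n$ samples each, and positive semidefinite mixing matrices with spectral gap at least $\gamma$, where $\gamma\le1/2$. Let $\alpha$ be below an absolute constant, and let the batch size satisfy $b\le\max\{\gamma,\alpha\}n/4$. Then the worst-case long-run growth exponents of on-average stability and of the generalization error both have order

$$\frac{\alpha^2}{b}\Big(\frac1m+\min\Big\{1,\frac{\alpha}{\gamma}\Big\}^3\Big).$$

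For $\alpha\le\gamma$, the network therefore contributes at fifth order in the step size, whereas consensus-distance arguments give third order. The upper bound treats the disagreement between workers as a change of potential. The lower bound constructs a loss that turns the time asymmetry of gossip into steady uphill motion.

## Introduction

In DM-SGD, each worker takes a minibatch gradient step on its own data and then averages with its neighbours (Lian et al. 2017). Wang and Chen (2024) studied its on-average stability. Their nonconvex result, Theorem 4, drops the Lipschitz assumption and asks only that the loss be non-negative and smooth. For a constant step size, its $\ell_1$ bound has order

$$\frac{\eta\sqrt\beta}{mn}\sum_{t\le T}\sqrt{\mathbb E R_S(\bar{\mathbf w}^t)}\,\Big(1+\frac{n-1}{n}\eta\beta\Big)^{T-t}.\tag{1}$$

The exponential factor depends on neither the batch size nor the network. The training risk is left as an input, in the expectation that optimization keeps it small. But non-negativity limits how far gradient descent can travel, and without a Lipschitz constant the sampling noise can grow with the loss. Both factors in (1) therefore need a closer look.

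**Questions**

*How fast can the training risk, the instability and the generalization error of DM-SGD grow? How much of this growth is caused by the network?*

### Contributions

Let $\nu=1/b$ for batches drawn with replacement (WR), and $\nu=\frac{n-b}{b(n-1)}$ for batches drawn without replacement (WOR).

- **Upper bounds.** For every non-negative smooth loss and $\alpha\le c_0\gamma$, the exponent is $O(\nu\alpha^2/m+\nu\alpha^5/\gamma^3)$. No bound on gradients, variance or heterogeneity is assumed. For positive semidefinite mixing matrices we cover all $\alpha\le1/2$.
- **Matching lower bounds.** The fifth-order term is attained on a lazy complete graph when $\gamma\le1/2$, $\alpha\le c_0\gamma$, $b\le\gamma n/4$ and $m\gtrsim(\gamma/\alpha)^2$. The second-order term is attained on every network with a positive gap once the step size is small enough.

| Reference | Algorithm | Quantity | Exponent per iteration | Matching lower bound |
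|---|---|---|---|---|
| Khaled and Richtárik (2020) | Minibatch SGD | Training risk | $\nu\alpha^2$ | × |
| Huang, Li, and Pu (2023) | FedAvg, $Q$ local steps | Training risk | $\nu\alpha^2/m+Q^2\alpha^3$ | × |
| Wang and Chen (2024) | DM-SGD | Stability, given the training risk | $\alpha$ | × |
| Ours ($\alpha\le c_0\gamma$) | DM-SGD | Training risk, stability, generalization | $\nu\alpha^2/m+\nu\alpha^5/\gamma^3$ | ✓ (Corollary 1) |

Table 1: Orders of growth exponents for non-negative smooth losses, in our notation.

## Related Work

### Decentralized and Distributed Learning

Khaled and Richtárik (2020) analyse SGD with noise that may grow with the loss, and note that their bound permits exponential blow-up. Huang, Li, and Pu (2023) extend this analysis to local updates, where drift between workers adds a cubic term. Under bounded variance, nonconvex analyses of gossip similarly treat the consensus distance as a gradient error (Lian et al. 2017; Koloskova et al. 2020). Takezawa, Koloskova, and Stich (2026) refine the dependence on topology.

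Our upper bound builds on two earlier viewpoints. Decentralized gradient descent minimizes a penalized objective (Yuan, Ling, and Yin 2016), and disagreement between workers smooths the loss (Zhu et al. 2023).

Minibatch noise is known to produce cycling (Chaudhari and Soatto 2018; Damian, Ma, and Lee 2021). Wu (2026) gives an exponentially divergent example in which the step size is large relative to the smoothness of individual samples. In our examples it is small relative to the smoothness of every sample. The idea of rectifying noise comes from ratchets and Brownian motors (Reimann 2002).

### Stability and Generalization

Hardt, Recht, and Singer (2016) analysed the stability of SGD, and Lei and Ying (2020) replaced Lipschitz constants by training risks. Zhang et al. (2022) give nonconvex stability lower bounds for centralized SGD with steps of order $1/t$. Decentralized upper bounds appear in Richards and Rebeschini (2020), Le Bars et al. (2024), Wang and Chen (2024), and Wang et al. (2026). We borrow from this line of work the observation that gossip does not increase the summed distance between two runs.

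## Preliminaries

### Distributed Learning

Worker $k\in[m]$ holds a dataset $S_k$ of $n\ge2$ samples, with empirical risk $R_{S_k}$. Put $R_S=\frac1m\sum_kR_{S_k}$. When the samples are i.i.d. from $\mathcal D$, put $R(\mathbf w)=\mathbb E_{z\sim\mathcal D}\,\ell(\mathbf w;z)$. We write $|\cdot|$ for the Euclidean norm.

**Assumption 1.** *Each $\ell(\cdot;z):\mathbb R^d\to[0,\infty)$ has a $\beta$-Lipschitz gradient.*

The mixing matrix $W$ is symmetric and doubly stochastic. With $P=\frac1m\mathbf 1\mathbf 1^\top$, it satisfies $\|W-P\|\le\lambda<1$, and we set $\gamma=1-\lambda$.

### Decentralized Minibatch SGD

All workers start at $\mathbf w^0$ and update

$$\mathbf w_j^{t+1}=\sum_kW_{jk}\Big(\mathbf w_k^t-\frac\eta b\sum_{z\in B_{t,k}}\nabla\ell(\mathbf w_k^t;z)\Big).$$

The batches $B_{t,k}$ have size $b\le n$ and are drawn uniformly from $S_k$, WR or WOR, independently across workers and iterations. The output and the local training risk are

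$$\bar{\mathbf w}^T=\frac1m\sum_k\mathbf w_k^T,\qquad \hat R^T=\frac1m\sum_kR_{S_k}(\mathbf w_k^T).$$

### Algorithmic Stability

**Definition 1.** *Let $S$ be i.i.d., and let $S_{ki}$ replace sample $i$ of worker $k$ by an independent copy. Both runs use the same batch indices. For $p=1,2$, define*

$$\mathrm{stab}_p(T)=\Big(\frac1{mn}\sum_{k,i}\mathbb E|\bar{\mathbf w}^T(S)-\bar{\mathbf w}^T(S_{ki})|^p\Big)^{1/p},\qquad \mathrm{gen}(T)=\mathbb E[R(\bar{\mathbf w}^T)-R_S(\bar{\mathbf w}^T)].$$

**Definition 2.** *The exponent of a sequence $e_T$ is $\limsup_TT^{-1}\log\max\{1,e_T\}$. Fix one of $\mathrm{stab}_1$, $\mathrm{stab}_2$ and $\mathrm{gen}$. Let $\Lambda(W)$ be the supremum of its exponent over dimensions, losses satisfying Assumption 1, initial points, and distributions with $R(\mathbf w^0)<\infty$.*

Every statement about $\Lambda$ holds for each of the three choices. The letters $c,C$ denote positive absolute constants, and $c_0$ is a sufficiently small absolute constant.

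## Main Results

Define

$$\Gamma=\nu\alpha^2\Big(\frac1m+\min\Big\{1,\frac\alpha\gamma\Big\}^3\Big).$$

### Upper Bounds

**Theorem 1.** *Let Assumption 1 hold. Suppose that (a) $\alpha\le c_0\gamma$, or (b) $W\succeq0$ and $\alpha\le1/2$. Then, for every dataset and every $T$,*

$$\mathbb E\hat R^T\le Ce^{C\Gamma T}R_S(\mathbf w^0),\qquad \frac\beta m\sum_k\mathbb E|\mathbf w_k^T-\mathbf w^0|^2\le C(\alpha T)^2e^{C\Gamma T}R_S(\mathbf w^0).$$

*In case (a), the first bound also holds for $\mathbb ER_S(\bar{\mathbf w}^T)$. For i.i.d. data, in both cases,*

$$\beta\,\mathrm{stab}_2(T)^2+|\mathrm{gen}(T)|\le C(1+\alpha T)^2e^{C\Gamma T}R(\mathbf w^0).$$

The proof is in Supplementary Material A.

**Remark 1.** The displacement bound also controls the stability of the perturbed worker's local model, which is the quantity in Wang and Chen's Theorem 4. Our bound lacks the prefactor $1/(mn)$, so for small $\alpha$ it improves on (1) once $\alpha T\gtrsim\log(mn)$. It controls growth and does not assert that the generalization error is small.

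**Remark 2.** Treating all disagreement as gradient error gives a network term $\alpha^3/\gamma^2$. However, its mean acts as a penalty and its fluctuation acts as a smoothing. To leading order, both only change the function being descended. The remaining force is a fraction $\alpha/\gamma$ of the fluctuating force, which leads to $\nu\alpha^5/\gamma^3$.

### Lower Bounds

**Theorem 2.** *(Network term) Let $W=\lambda I+\gamma P$ with $\gamma\le1/2$. Suppose $\alpha\le c_0\gamma$, $b\le\gamma n/4$ and $m\ge C(\gamma/\alpha)^2$. There are a loss on $\mathbb R^{3m+1}$ satisfying Assumption 1, an initial point and a dataset such that, for all $T$,*

$$\mathbb E\hat R^T\ge c\exp\big(c\nu\alpha^5T/\gamma^3\big)R_S(\mathbf w^0)>0.$$

*Moreover, $\Lambda(W)\ge c\nu\alpha^5/\gamma^3$.*

**Theorem 3.** *(Sampling term) Let $W$ be any mixing matrix. Suppose $\nu>0$, $\alpha\le c_0\gamma$ and $\lambda^2\alpha\le c_0\gamma^2\nu/m$. There are a loss on $\mathbb R^2$ satisfying Assumption 1, an initial point and a dataset such that, for all $T$,*

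$$\mathbb E\hat R^T\ge c\exp\big(c\nu\alpha^2T/m\big)R_S(\mathbf w^0)>0.$$

*Moreover, $\Lambda(W)\ge c\nu\alpha^2/m$.*

The proofs are in Supplementary Materials B–D.

**Remark 3.** In Theorem 2, a rare sample pushes a worker away from consensus in one step, and gossip brings it back gradually. This motion looks different when played backwards, and the loss converts the asymmetry into a persistent force.

**Remark 4.** The training-risk bounds concern a fixed dataset and have absolute constants. The bounds on $\Lambda$ concern i.i.d. data as $T\to\infty$. Their prefactors depend on $m$ and $n$ and can be very small.

### The Tight Exponent

**Corollary 1.** *Let $\gamma\le1/2$, $\alpha\le c_0/2$ and $b\le\max\{\gamma,\alpha\}n/4$. For both WR and WOR,*

$$c\,\Gamma\le\sup\{\Lambda(W):W\succeq0,\ \|W-P\|\le1-\gamma\}\le C\,\Gamma.$$

*Proof.* Theorem 1 gives the upper bound. Theorem 3 with $W=P$ gives the lower bound $c\nu\alpha^2/m$. Put $\gamma'=\max\{\gamma,\alpha/c_0\}\le1/2$. If $m\ge C(\gamma'/\alpha)^2$, Theorem 2 with gap $\gamma'$ gives $c\nu\alpha^2(\alpha/\gamma')^3$. Otherwise $1/m\ge c(\alpha/\gamma')^3$, and the first lower bound suffices. ∎

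In this range $\nu\asymp1/b$, which gives the formula in the abstract.

**Remark 5.** In the range of Corollary 1 with $\alpha\le c_0\gamma$, the expected training risk is guaranteed to stay $O(R_S(\mathbf w^0))$ for $T$ steps exactly when

$$\alpha\lesssim\min\big\{(mb/T)^{1/2},\ (\gamma^3b/T)^{1/5}\big\}.$$

**Remark 6.** Wang and Chen note that sampling with replacement differs from gradient descent even at $b=n$. For small step sizes, Theorems 1 and 3 make this an exponential separation: the exponent is $0$ for WOR and of order $\alpha^2/(mn)$ for WR.

## Conclusion

In the range of Corollary 1, the nonconvex exponent of DM-SGD can be lowered from $\alpha$ to $\Gamma$ and no further. We have not determined the network term for larger batches, or for each individual graph at every step size.

## Supplementary Material A: Proof of Theorem 1

### A.1 Notation

Dividing the loss by $\beta$, we may assume $\beta=1$ and $\eta=\alpha$. For stacked vectors $X=(x_1,\dots,x_m)$, use the inner product $\frac1m\sum_k\langle x_k,x_k'\rangle$, its norm $\|X\|$, and $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. Identify $y\in\mathbb R^d$ with $(y,\dots,y)$.

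Put $F(X)=\frac1m\sum_kR_{S_k}(x_k)$ and $\sigma(X)=\sqrt{2F(X)}$. Every non-negative 1-smooth $G$ satisfies $\|\nabla G\|\le\sqrt{2G}$, so $\sqrt{2G}$ is 1-Lipschitz. The algorithm reads

$$X_{t+1}=W\big(X_t-\alpha\nabla F(X_t)-\alpha\zeta_t(X_t)\big),$$

where $\zeta_t$ is the centred minibatch noise. A batch mean has $\nu$ times the variance of one draw. Hence, for fixed $X,X'$,

$$\|\zeta_t(X)\|_2\le\sqrt\nu\,\sigma(X),\quad \|\zeta_t(X)-\zeta_t(X')\|_2\le\sqrt\nu\,\|X-X'\|,\quad \|\nabla F(X)+\zeta_t(X)\|_2\le\sigma(X).\tag{2}$$

Sections A.2–A.4 treat case (a). Set

$$\varepsilon=\alpha/\gamma,\quad \omega=\alpha\sqrt{\nu/\gamma}\le\varepsilon,\quad \mu=\sqrt{\alpha\nu/m},\quad \varrho=\varepsilon^2\omega^2+\mu^2=\Gamma/\alpha.$$

Let $A=W-P$ and $K=\sum_{r\ge1}A^r$. Then $K$ is symmetric and $\|\alpha K\|\le\varepsilon$.

### A.2 A corrected potential

Extend the batches to negative times by independent auxiliary draws. For $p\in\mathbb R^d$, define

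$$E_t^p=-\alpha\sum_{r\ge1}A^r\zeta_{t-r}(p),\qquad F^p(X)=\mathbb EF(X+E_0^p).$$

The process $E^p_t$ is centred and stationary, and $F^p$ is non-negative and 1-smooth. Write $\Delta=p'-p$. By (2) and independence, $\|E_t^p\|_2\le\omega\sigma(p)$ and $\|E_t^{p'}-E_t^p\|_2\le\omega|\Delta|$. Uniformly in $X$, it follows that

$$|F^p-F|\le\tfrac12\omega^2\sigma(p)^2,\quad \|\nabla F^{p'}-\nabla F^p\|\le\omega|\Delta|,\quad |F^{p'}-F^p|\le\omega^2(\sigma(p)+|\Delta|)|\Delta|.\tag{3}$$

For the last bound, integrate $\nabla F$ from $X+E_0^p$ to $X+E_0^{p'}$. We may subtract $\nabla F(X)$ from the integrand, because $E_0^{p'}-E_0^p$ is centred.

By contraction, the equation $g=\nabla F^p(p-\alpha Kg)$ has a unique solution $g(p)$. Define

$$D^*(p)=-\alpha Kg(p),\qquad \Psi(p)=F^p(p+D^*(p))+\tfrac\alpha2\langle g(p),Kg(p)\rangle.$$

**Lemma 1.** *We have $\|g(p)\|\le2\sigma(p)$, $\|g(p')-g(p)\|\le2|\Delta|$ and $\sigma(p)^2/4\le\Psi(p)\le\sigma(p)^2$. Moreover,*

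$$\Psi(p')\le\Psi(p)+\langle Pg(p),\Delta\rangle+\omega^2\sigma(p)|\Delta|+2|\Delta|^2.\tag{4}$$

*Proof.* Write $g=g(p)$ and $g'=g(p')$. The fixed-point equation gives

$$\|g\|\le\sqrt{2F^p(p)}+\varepsilon\|g\|,\qquad \|g'-g\|\le(1+\omega)|\Delta|+\varepsilon\|g'-g\|.$$

Together with (3), these prove the first two claims and $\Psi(p)=(1+O(\varepsilon))F(p)$. By smoothness,

$$F^p(p'+D^*(p'))\le F^p(p+D^*(p))+\langle Pg,\Delta\rangle-\alpha\langle g,K(g'-g)\rangle+\tfrac12(1+2\varepsilon)^2|\Delta|^2.$$

The quadratic term in $\Psi$ increases by at most $\alpha\langle g,K(g'-g)\rangle+2\varepsilon|\Delta|^2$, so the cross terms cancel. Replacing $F^p$ by $F^{p'}$ on the left and using (3) gives (4). ∎

### A.3 One block of iterations

Let $\theta_0$ be a small absolute constant, and take $c_0\le\theta_0^2$. Put $\tau=\lceil\theta_0/\alpha\rceil$ and $\theta=\alpha\tau\in[\theta_0,2\theta_0]$. Then $\varepsilon,\mu\le\theta$. The constants in this subsection do not depend on $\theta_0$.

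Write $y_t=PX_t$, $D_t=X_t-y_t$ and $H_t=D_t-D^*(y_t)$. Condition on the state at the start of a block of $\tau$ steps, and call that time $0$. Set $p=y_0$, and abbreviate $\sigma=\sigma(p)$, $g=g(p)$, $\bar g=Pg$, $D^*=D^*(p)$ and $E_t=E_t^p$. Define

$$Q_t=D_t-D^*-E_t,\quad \delta=\max_{t\le\tau}\|y_t-p\|_2,\quad q=\max_{t\le\tau}\|Q_t\|_2,\quad r_0=\|H_0\|+\omega\sigma.$$

Since $D^*=A(D^*-\alpha g)$ and $E_{t+1}=A(E_t-\alpha\zeta_t(p))$,

$$Q_t=A^tQ_0-\alpha\sum_{s<t}A^{t-s}\big(\nabla F(X_s)-g\big)-\alpha\sum_{s<t}A^{t-s}\big(\zeta_s(X_s)-\zeta_s(p)\big).$$

Now $X_s=(p+D^*+E_s)+(y_s-p)+Q_s$. The vector $\nabla F(p+D^*+E_s)$ has mean $g$ and variance at most $\omega^2\sigma^2$. Hence

$$\|\nabla F(X_s)-g\|_2\le\delta+q+\omega\sigma,\qquad \|X_s-p\|_2\le\delta+q+3\varepsilon\sigma.$$

The last sum in the formula for $Q_t$ consists of martingale differences, so

$$\|Q_t\|_2\le\lambda^tr_0+\varepsilon(\delta+q+\omega\sigma)+\omega(\delta+q+3\varepsilon\sigma).$$

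Maximizing over $t$ gives $q\le C(r_0+\varepsilon\delta)$. Substituting this back,

$$\|Q_t\|_2\le\lambda^tr_0+C\varepsilon(\delta+r_0).\tag{5}$$

The same decomposition of $X_s$ bounds the bias of the average:

$$|\mathbb Ey_t-p+\alpha t\bar g|\le\alpha\sum_{s<\tau}(\delta+\|Q_s\|_2)\le C(\theta\delta+\varepsilon r_0).$$

For the variance we use the Efron–Stein inequality. It states that $\mathbb E|f-\mathbb Ef|^2\le\frac12\sum_i\mathbb E|f-f^{(i)}|^2$, where $f^{(i)}$ resamples the $i$-th independent input of $f$ (Boucheron, Lugosi, and Massart 2013, Theorem 3.1).

Resampling $B_{s,k}$ changes one local step by $\alpha(\zeta_{s,k}-\zeta'_{s,k})$. Gossip does not increase the sum of the local distances between the two runs. Each later gradient step multiplies this sum by at most $1+\alpha$. Thus $y_t$ changes by at most $e^\theta\alpha|\zeta_{s,k}-\zeta'_{s,k}|/m$, and

$$\|y_t-\mathbb Ey_t\|_2\le e^\theta\sqrt\theta\,\mu\max_{s<\tau}\|\sigma(X_s)\|_2\le C\mu(\sigma+\delta+r_0).$$

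Put $B=\varepsilon r_0+\mu(\sigma+r_0)$. Then $\|y_t-p+\alpha t\bar g\|_2\le C(\theta\delta+B)$. For small $\theta_0$, this yields

$$\delta\le2\theta|\bar g|+CB,\qquad \|y_\tau-p+\theta\bar g\|_2\le C(\theta^2|\bar g|+B).\tag{6}$$

### A.4 Iterating the blocks

Insert (6) into (4), and use $\omega^2\sigma\le B$:

$$\mathbb E\Psi(y_\tau)\le\Psi(p)-\theta|\bar g|^2+C\big(\theta^2|\bar g|^2+B|\bar g|+B^2\big).$$

Now fix $\theta_0$ sufficiently small; later constants may depend on it. Since $B^2\le C[(\varepsilon+\mu)^2\|H_0\|^2+\varrho\sigma^2]$, Young's inequality gives

$$\mathbb E\Psi(y_\tau)\le\Psi(p)-\tfrac\theta2|\bar g|^2+C_1\big[(\varepsilon+\mu)^2\|H_0\|^2+\varrho\sigma^2\big].$$

Next, $H_\tau=Q_\tau+E_\tau+D^*(p)-D^*(y_\tau)$, and $\lambda^\tau\le e^{-\theta/\varepsilon}\le C\varepsilon$. By (5), (6) and Lemma 1,

$$\|H_\tau\|_2\le C\varepsilon(\|H_0\|+|\bar g|)+C(\omega+\mu)\sigma.$$

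Let $V_t=\Psi(y_t)+2C_1(\varepsilon+\mu)^2\|H_t\|^2$, and note that $(\varepsilon+\mu)^2(\omega+\mu)^2\le C\varrho$. For small $c_0$, the last two displays give

$$\mathbb EV_\tau\le V_0+C\varrho\sigma^2\le(1+C\varrho)V_0.$$

At initialization, $V_0\le CR_S(\mathbf w^0)$. At most $\alpha T/\theta_0$ blocks are completed by time $T$. Within a block, $\|\sigma(y_t)\|_2\le\sigma+\delta\le C\sqrt{V_0}$, with $V_0$ taken at the start of that block. Therefore $\mathbb ER_S(y_T)\le Ce^{C\Gamma T}R_S(\mathbf w^0)$.

Finally, over the whole run, (2) gives

$$\|D_t\|_2\le\varepsilon\max_{s<t}\|\sigma(X_s)\|_2\le\varepsilon\max_{s<t}\big(\|\sigma(y_s)\|_2+\|D_s\|_2\big).$$

So $\|D_T\|_2\le2\varepsilon\max_{s\le T}\|\sigma(y_s)\|_2$, and the bound extends to $\mathbb EF(X_T)=\mathbb E\hat R^T$.

### A.5 Case (b)

We may assume $\alpha>c_0\gamma$, so that $\Gamma\ge c_0^3\nu\alpha^2$. Define a new sequence by $E_0=0$ and $E_{t+1}=W((1-\alpha)E_t-\alpha\zeta_t(X_t))$, and put $Y_t=X_t-E_t$. Then

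$$Y_{t+1}=W\big(Y_t-\alpha(\nabla F(Y_t)+e_t)\big),\qquad \|e_t\|\le2\|E_t\|.$$

Every $Y_t$ lies in the range of $W$. On this range, $\Pi(Y)=\frac1{2\alpha}\langle Y,(W^{-1}-I)Y\rangle$ is non-negative, and $Y_{t+1}$ minimizes

$$\langle\nabla F(Y_t)+e_t,Y\rangle+\tfrac1{2\alpha}\|Y-Y_t\|^2+\Pi(Y).$$

Comparing with $Y=Y_t$, and using smoothness and $\alpha\le1/2$, we obtain

$$(F+\Pi)(Y_{t+1})\le(F+\Pi)(Y_t)+4\alpha\|E_t\|^2.$$

Also $\mathbb E\|E_{t+1}\|^2\le(1-\alpha)\mathbb E\|E_t\|^2+2\nu\alpha^2\mathbb EF(X_t)$. Thus $V_t=(F+\Pi)(Y_t)+4\|E_t\|^2$ satisfies

$$V_0=R_S(\mathbf w^0),\qquad F(X_t)\le2V_t,\qquad \mathbb EV_{t+1}\le(1+16\nu\alpha^2)\mathbb EV_t.$$

This proves the training-risk bound in case (b).

### A.6 Stability and generalization

In both cases, (2) gives $\|X_T-\mathbf w^0\|_2\le\alpha\sum_{t<T}\|\sigma(X_t)\|_2$, which proves the displacement bound. Since $S$ and $S_{ki}$ have the same law, $\mathrm{stab}_2(T)^2\le4\mathbb E|\bar{\mathbf w}^T-\mathbf w^0|^2$. The bound on $|\mathrm{gen}(T)|$ follows from $0\le\ell(\mathbf w;z)\le2\ell(\mathbf w^0;z)+|\mathbf w-\mathbf w^0|^2$. ∎

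## Supplementary Material B: Tools for the Lower Bounds

From here on $\beta$ is general, and the auxiliary symbols of Part A are free for reuse. Both examples add a small self-similar ripple to a quadratic loss.

**Lemma 2.** *Let $0<\rho\le1$. Suppose $\phi(\xi,s)\ge0$ is $C^2$, where $\xi$ is a vector and $s$ a scalar. Suppose that $\phi$ and its first two derivatives are bounded by $M$, and that $\nabla_\xi\phi=0$ for $|\xi|\ge4/\rho$. Define*

$$U(x,y)=(\rho y)^2\phi\Big(\frac{x}{\rho y},\frac{\log y}{\rho}\Big)\ \text{ for }y>0,\qquad U=0\ \text{ for }y\le0.$$

*Then $U$ is non-negative and $CM$-smooth. For $y>0$,*

$$\nabla_xU=\rho y\,\nabla_\xi\phi,\qquad \partial_yU=\rho y\,(\partial_s\phi+2\rho\phi-\rho\,\xi\cdot\nabla_\xi\phi).\tag{7}$$

*Proof.* The chain rule gives (7). A function of the form $\rho y\,\psi(\xi,s)$ has $x$-gradient $\nabla_\xi\psi$ and $y$-derivative $\partial_s\psi+\rho\psi-\rho\,\xi\cdot\nabla_\xi\psi$. Wherever a $\xi$-derivative of $\phi$ is nonzero, $\rho|\xi|\le4$. So the Hessian of $U$ is bounded by $CM$ on $y>0$. Since $U\le My^2$ and $|\nabla U|\le CMy$, the extension by zero has a Lipschitz gradient. ∎

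Each loss below is multiplied by $\beta'=\beta/C_0$, where the absolute constant $C_0\ge1$ makes it $\beta/2$-smooth. It is non-negative and vanishes at the origin, so $\ell(\mathbf w;z)\le\frac\beta4|\mathbf w|^2$. Put $a=\eta\beta'=\alpha/C_0$. The initial point has $y=1$ and all other coordinates zero.

For a particular dataset $S^0$ and the claimed exponent $\Lambda_0$, we will prove

$$\mathbb E\log\bar y_T\ge\Lambda_0T-1,\qquad R_{S^0_k}(\mathbf w)\ge\tfrac14y^2R_{S^0}(\mathbf w^0)\ \text{ for all }k,\mathbf w,\tag{8}$$

where $\bar y_T$ is the network average of $y$ and $R_{S^0}(\mathbf w^0)>0$. Jensen's inequality then gives the training-risk bound. The next lemma gives the rest of each theorem.

**Lemma 3.** *Suppose the sample space is finite, Assumption 1 holds, $\ell(\mathbf w;z)\le\frac\beta4|\mathbf w|^2$, $\alpha\le1$, and (8) holds. Then $\Lambda(W)\ge\Lambda_0$.*

*Proof.* Add a sample $z^*$ with loss $\frac\beta2|\mathbf w|^2$. On the dataset $S^*$ consisting only of $z^*$, we have $|\bar{\mathbf w}^T|\le1$. On $S^0$, we have $\mathbb E|\bar{\mathbf w}^T|\ge e^{\Lambda_0T-1}$. Let $N=mn$.

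*Stability.* Join $S^0$ to $S^*$ by $N$ single replacements. Under the uniform distribution, each consecutive pair has positive probability, independent of $T$. The triangle inequality shows that $\mathrm{stab}_1$, and hence $\mathrm{stab}_2$, has exponent at least $\Lambda_0$.

*Generalization.* Draw $\mathcal D$ from a Dirichlet prior whose parameter is a positive probability vector $\mathcal D_0$ with $\mathcal D_0(z^*)=1-\frac1{4N}$. Given $S$, the posterior mean is $(\mathcal D_0+N\hat{\mathcal D}_S)/(N+1)$, where $\hat{\mathcal D}_S$ is the empirical distribution. The prior average of $\mathrm{gen}(T)$ is therefore

$$\frac1{N+1}\mathbb E\big[R_{\mathcal D_0}(\bar{\mathbf w}^T)-R_S(\bar{\mathbf w}^T)\big].$$

If $S\ne S^*$, then $R_S(\mathbf w)\le(1-\frac1{2N})\frac\beta2|\mathbf w|^2$, so the bracket is at least $\beta|\bar{\mathbf w}^T|^2/(8N)$. If $S=S^*$, it is at least $-\beta/2$. Since $S^0$ has positive probability, the prior average has exponent at least $2\Lambda_0$.

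For every $T$, $\mathrm{gen}(T)$ is a polynomial of degree at most $N+1$ in $\mathcal D$. By Carathéodory's theorem, some finitely supported prior has the same moments up to that degree. It does not depend on $T$, so one of its atoms has exponent at least $2\Lambda_0$. ∎

## Supplementary Material C: Proof of Theorem 2

### C.1 Time asymmetry

Each worker will hold $n_1=\lfloor\gamma n/(4b)\rfloor\ge1$ marked samples. Let $N_t$ count them in one worker's batch. Then $q=\mathbb EN_t=n_1b/n\in[\gamma/8,\gamma/4]$. Extend $(N_t)$ independently to negative times, and put $O_t=\sum_{r\ge1}\lambda^rN_{t-r}$.

**Lemma 4.** *There are absolute constants $h,c_2\in(0,1)$ such that*

$$\sum_{r\ge1}\lambda^r\,\mathbb E\sin\big(h(O_{t-r}-O_t)\big)\ge c_2/\gamma.$$

*Proof.* Under both sampling schemes, the $j$-th factorial moment of $N_t$ is at most $q^j$. Thus $\mathbb EN_t^j\le Cq$ for $1\le j\le4$, and expanding the fourth power gives $\mathbb EO_t^4\le C$. Since $N_t$ is a non-negative integer and $q\le1/8$, its third cumulant satisfies

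$$k_3=\mathbb EN_t^3-3q\,\mathbb EN_t^2+2q^3\ge(1-3q)\mathbb EN_t^2\ge q/2.$$

The increment $\Delta_r=O_t-O_{t-r}$ is centred. Cumulants add over independent terms, so

$$\mathbb E\Delta_r^3=\frac{k_3\lambda^3}{1-\lambda^3}\big[1-\lambda^{3r}-(1-\lambda^r)^3\big]\ge\frac{\lambda^r(1-\lambda^r)}{128}.$$

Also $\sum_{r\ge1}\lambda^{2r}(1-\lambda^r)\ge1/(24\gamma)$. Using $\sin(-x)\ge-x+x^3/6-x^4/24$, the required sum is at least $(ch^3-Ch^4)/\gamma$. Choose $h$ small. ∎

### C.2 The loss

Set

$$\varepsilon=a/\gamma,\qquad \kappa=c_1\varepsilon^2,\qquad \rho=a\kappa/(hb).$$

The absolute constant $c_1\le1$ is chosen at the end, and the constants $C$ do not depend on it. By the hypotheses, we may assume $m\ge\varepsilon^{-2}$ and $\rho\le\kappa$.

Write $\mathbf w=(y,(x_j,u_j)_{j\le m})$ with $x_j\in\mathbb R$ and $u_j\in\mathbb C\cong\mathbb R^2$. Fix a smooth cutoff $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $U(x,u,y)$ be given by Lemma 2, with vector argument $(\xi,v)=(x,u)/(\rho y)$ and

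$$\phi(\xi,v,s)=2-\chi(\rho\xi)\chi(|v|)\,\mathrm{Re}\big(ve^{-i(\xi+s)}\big).$$

For a sample $(k,z)\in[m]\times\{0,1\}$, define the non-negative loss

$$\ell(\mathbf w;(k,z))=\beta'\Big[\tfrac12\sum_j(x_j^2+|u_j|^2)+z\big(\tfrac12\kappa^2y^2-\kappa x_ky\big)+U(x_k,u_k,y)\Big].$$

Worker $k$ holds $n_1$ copies of $(k,1)$ and $n-n_1$ copies of $(k,0)$. With $p=n_1/n=q/b$,

$$R_{S_k^0}(\mathbf w)\ge\tfrac12\beta'p(1-p)\kappa^2y^2,\qquad R_{S^0}(\mathbf w^0)=\beta'\big(\tfrac12p\kappa^2+2\rho^2\big)\le\beta'p\kappa^2.$$

This proves the second part of (8).

### C.3 Bounds along every trajectory

Fix a worker $k$. Let $x_t,u_t,y_t$ be its own copies of $x_k,u_k,y$, and let $\xi_t,v_t,s_t$ be the scaled variables. Define

$$\vartheta_t=\xi_t+s_t,\qquad \mathcal T_t=\mathrm{Im}(v_te^{-i\vartheta_t}),\qquad e_t=y_t/\bar y_t-1.$$

We show by induction that all workers always satisfy

$$y_t>0,\qquad |x_t|\le\kappa y_t,\qquad |v_t|\le2\varepsilon,\qquad |e_t|\le\kappa.\tag{9}$$

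This holds at time $0$. Assume it holds through time $t$. The cutoffs are then inactive, so by (7) the local gradient step sends

$$x_t\mapsto(1-a)x_t+\rho y_t(hN_t+a\mathcal T_t),\qquad u_t\mapsto(1-a)u_t+a\rho y_te^{i\vartheta_t},\qquad y_t\mapsto y_t(1+\rho J_t),$$

where

$$|J_t-a\mathcal T_t|\le C\kappa(hN_t+a).\tag{10}$$

Since $N_t\le b$ and $|\mathcal T_t|\le2\varepsilon$, we have $\rho|J_t|\le Ca\kappa$.

Let $\bar J_t$ be the average of $(1+e_t)J_t$ over workers. Gossip gives $\bar y_{t+1}=\bar y_t(1+\rho\bar J_t)$ and $y_{t+1}=\lambda y_t(1+\rho J_t)+\gamma\bar y_{t+1}>0$. Therefore

$$|e_{t+1}-\lambda e_t|\le2\rho(|J_t|+|\bar J_t|),\qquad \Big|\log\frac{y_{t+1}}{y_t}\Big|\le C\big(\rho|J_t|+\rho|\bar J_t|+\gamma|e_t|\big).\tag{11}$$

In particular, $|e_{t+1}|\le(\lambda+Ca)\kappa\le\kappa$ and $|\log(y_{t+1}/y_t)|\le C\gamma\kappa\le a/2$.

In its local step, every other worker only multiplies the coordinates $x_k,u_k$ by $1-a$. Unrolling the recursion, for every $t'\le t+1$,

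$$\xi_{t'}=\sum_{r=1}^{t'}G_{t',r}(hN_{t'-r}+a\mathcal T_{t'-r}),\qquad v_{t'}=a\sum_{r=1}^{t'}G_{t',r}e^{i\vartheta_{t'-r}},\tag{12}$$

where

$$G_{t',r}=(1-a)^{r-1}\frac{y_{t'-r}}{y_{t'}}\Big(\lambda^r+\frac{1-\lambda^r}m\Big).$$

The factor in front of the large parentheses lies between $e^{-3ar}$ and $e^{a-ar/2}$. This gives the deterministic bounds

$$|G_{t',r}-\lambda^r|\le g_r:=3ar\lambda^r+\frac2me^{-ar/2},\qquad \sum_{r\ge1}g_r\le\frac{3a}{\gamma^2}+\frac4{ma}\le\frac{7\varepsilon}\gamma.\tag{13}$$

Hence $\sum_rG_{t+1,r}\le2/\gamma$. By (12), $|v_{t+1}|\le2\varepsilon$ and

$$|x_{t+1}|/y_{t+1}=\rho|\xi_{t+1}|\le2\varepsilon\kappa+4\varepsilon^2\rho\le\kappa.$$

This completes the induction.

### C.4 The mean force

By (10), both $\mathbb E|J_t|$ and $\mathbb E|\bar J_t|$ are at most $C\gamma\varepsilon^2$. Then (11) gives

$$\mathbb E|e_t|\le C\rho\varepsilon^2,\qquad \mathbb E|s_{t+1}-s_t|\le C\gamma\varepsilon^2.$$

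From (12) and (13), $\mathbb E|\xi_t-hO_t|\le C\varepsilon+\lambda^t$. Equation (12) also gives

$$\mathcal T_t=a\sum_{r=1}^tG_{t,r}\sin(\vartheta_{t-r}-\vartheta_t).$$

Replace $G_{t,r}$ by $\lambda^r$, replace the phase difference by $h(O_{t-r}-O_t)$, and extend the sum to infinity. Lemma 4 yields

$$\begin{aligned}\mathbb E\mathcal T_t&\ge c_2\varepsilon-a\sum_rg_r-a\sum_{r\le t}\lambda^r\big(C\varepsilon+2\lambda^{t-r}+Cr\gamma\varepsilon^2\big)-a\sum_{r>t}\lambda^r\\&\ge c_2\varepsilon-C\varepsilon^2-(2at+\varepsilon)\lambda^t.\end{aligned}$$

Since $\rho|\bar J_t|\le\varepsilon$, we have $\log(1+\rho\bar J_t)\ge\rho\bar J_t-\varepsilon\rho|\bar J_t|$. Combining this with (9) and (10),

$$\mathbb E\log\frac{\bar y_{t+1}}{\bar y_t}\ge\rho\gamma\varepsilon^2(c_2-Cc_1-C\varepsilon)-\rho a(2at+\varepsilon)\lambda^t.$$

Choose $c_1$ and $c_0$ so that $c_2-Cc_1-C\varepsilon\ge c_2/2$. The subtracted terms sum over $t$ to at most $3\rho\varepsilon^2\le1$. Thus (8) holds with

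$$\Lambda_0=\frac{c_2}2\rho\gamma\varepsilon^2=\frac{c_1c_2a^5}{2hb\gamma^3}\ge\frac{c\nu\alpha^5}{\gamma^3}.\qquad∎$$

## Supplementary Material D: Proof of Theorem 3

### D.1 The loss

Each worker holds $\lfloor n/2\rfloor$ copies of each label $\pm1$, and one label $0$ if $n$ is odd. The mean $\bar z_t$ of the $mb$ labels drawn at time $t$ is centred. Its variance $\varsigma^2$ lies in $[2\nu/(3m),\nu/m]$.

We also have $\mathbb E\bar z_t^4\le27\varsigma^4$. To see this, put $b'=b$ for WR. For WOR put $b'=\min\{b,n-b\}$, passing to the complementary batch if necessary. One worker's batch sum has variance at least $b'/3$ and fourth moment at most $3b'^2$. For WOR, the latter bound holds because a convex function of the sum has no larger mean than under WR (Hoeffding 1963, Theorem 4). Summing over independent workers preserves the bound $27$.

Set $\kappa=\varsigma\sqrt a/100$ and $\rho=100\kappa^2$. Fix a smooth $\psi:\mathbb R\to[-1,1]$ with $\psi(\xi)=\operatorname{sign}\xi$ for $|\xi|\ge1$. Apply Lemma 2 to

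$$\phi(\xi,s)=2+\psi(\xi)\cos s-\tfrac14\sin2s,$$

and define the non-negative loss

$$\ell(x,y;z)=\beta'\big[\tfrac12x^2-z\kappa xy+\tfrac12\kappa^2y^2+U(x,y)\big].$$

We have $R_{S_k^0}(x,y)\ge\frac12\beta'\kappa^2y^2$ and $0<R_{S^0}(\mathbf w^0)\le\beta'\kappa^2$. This proves the second part of (8).

### D.2 The averaged dynamics

Here $(x_t,y_t)$ denotes the network average, with scaled variables $\xi_t,s_t$. Let $d_t$ be the root-mean-square distance of the workers from this average. We claim that

$$y_t>0,\qquad |x_t|\le2\kappa y_t,\qquad d_t\le c_3\rho y_t,\qquad\text{where }c_3=0.01/C_0.$$

The claim holds initially. Assume it at time $t$. Evaluating all gradients at the average changes the averaged step by at most $\alpha d_t\le0.01a\rho y_t$. By (7),

$$x_{t+1}=(1-a)x_t+a\kappa y_t\bar z_t+O(a\rho y_t),\qquad y_{t+1}=y_t(1+a\rho f_t),\tag{14}$$

where

$$\big|f_t-\psi(\xi_t)\sin s_t-\tfrac12\cos2s_t\big|\le3\kappa^2/\rho+C\rho+0.01\le0.05.$$

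So $y_{t+1}\ge(1-2a\rho)y_t>0$, and $|x_{t+1}|\le2\kappa y_t(1-a/2+Ca\kappa)\le2\kappa y_{t+1}$.

Each sample gradient at the average has norm at most $C\beta'\kappa y_t$. Hence

$$d_{t+1}\le\lambda(1+\alpha)d_t+C\lambda a\kappa y_t\le(1-\gamma/4)c_3\rho y_t\le c_3\rho y_{t+1}.$$

The middle inequality uses $a\kappa/\rho=\sqrt a/\varsigma$ and both step-size hypotheses. This proves the claim.

Define $O_0=0$ and $O_{t+1}=(1-a)O_t+\sqrt a\,\bar z_t/\varsigma$. Dividing the first equation in (14) by $\rho y_t$, and using $\rho|\xi_{t+1}|\le2\kappa$, gives

$$\xi_{t+1}=(1-a)\xi_t+\sqrt a\,\bar z_t/\varsigma+O(a).$$

Thus $|\xi_t-O_t|\le C_2$ always, for an absolute constant $C_2$. Taking logarithms in the second equation gives

$$\Big|\frac{s_{t+1}-s_t}a-\Big(\psi(\xi_t)\sin s_t+\frac12-\sin^2s_t\Big)\Big|\le0.1.\tag{15}$$

### D.3 The ratchet advances

By (15), each increment of $s_t$ has size at most $2a\le0.1$, and it is positive whenever $s_t\in[j\pi,j\pi+0.1]$ for an integer $j$. Therefore $j_t=\lfloor s_t/\pi\rfloor$ never decreases. If $\psi(\xi_t)=(-1)^{j_t}$, the increment is at least $0.4a$.

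Split time into blocks of $\lceil23/a\rceil$ steps, and measure elapsed time within a block in units of $1/a$ steps. Call a block *good* if $O_t\ge C_2+1$ during $[1,11]$ and $O_t\le-C_2-1$ during $[12,22]$. In a good block, $j_t$ increases. Otherwise one of the two windows would have the sign $(-1)^{j_t}$ throughout and would raise $s_t$ by more than $\pi$.

It remains to bound the probability of a good block from below. Since $\mathbb EO_t^2\le1$, a block starts with $|O_t|\le2$ with probability at least $3/4$. It then suffices that the independent process restarted from zero exceeds $C_2+3$ in the first window and stays below $-C_2-3$ in the second.

We use the invariance principle for triangular arrays (Prokhorov 1956): normalized partial sums of independent centred variables satisfying Lindeberg's condition converge weakly to Brownian motion. Our innovations have variance one and fourth moment at most $27$, so it applies along every sequence of instances with $a\to0$. By summation by parts, the interpolated restarted process converges weakly in $C[0,23]$ to the Ornstein–Uhlenbeck process $dO=-O\,dt+dB$ started at zero.

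That process gives positive probability to the open set of paths described above. By the portmanteau theorem, there are absolute constants $a_0,p_0>0$ such that every block is good with probability at least $p_0$ whenever $a\le a_0$. Hence

$$\mathbb E\log y_T=\rho\,\mathbb Es_T\ge\rho\pi p_0\Big\lfloor\frac T{\lceil23/a\rceil}\Big\rfloor\ge c\rho aT-1.$$

Since $\rho a=a^2\varsigma^2/100\ge c\nu\alpha^2/m$, this proves (8) and the theorem. ∎
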